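# Disjoint Decomposition Theorems with Re-entry, and Metropolis Algorithms on $\mathbb R_+$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the disjoint decomposition theorem for reversible Markov chains, in the form given by Madras and Yuen [6]. The gap of each restriction chain is replaced by a corrected gap that also counts moves leaving the piece. The resulting bound can be positive when the restriction gaps have infimum zero. If the adjacency graph of the pieces is a tree, the optimized bound is positive exactly when the chain has a spectral gap. We also give a bound in terms of the whole projection chain and the individual restriction gaps and escape probabilities. It is best possible for these data on nonatomic spaces, provided the escape probability is nonconstant on each piece.

*Key words and phrases:* Markov chain, spectral gap, decomposition, re-entry chain, Metropolis algorithm.

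*2020 Mathematics Subject Classification:* Primary 60J05; secondary 65C05.

## 1 Introduction

This paper improves the disjoint decomposition theorem of Martin and Randall [7], as generalized by Madras and Yuen [6]. That theorem and the one of Jerrum et al. [4] bound the spectral gap of a reversible chain using the slowest of its restrictions to the pieces of a partition. Both give zero for the random walk Metropolis algorithm with uniform proposals and a half-normal target, for every partition of $\mathbb R_+$ into bounded intervals.

We remove this defect by letting a slow piece borrow from its neighbours (Theorem 2.2). The new theorem contains that of [6], and it has a converse when the pieces form a tree (Theorem 2.3). We then keep track of the pieces individually (Theorem 2.4) and construct chains that attain the resulting bound (Theorem 2.5).

Section 3 returns to the Metropolis algorithms of [6]. For uniform proposals of any width and any positive, continuous, nonincreasing, log-concave target on $\mathbb R_+$, our bound is within a factor of 30 of the true gap.

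### 1.1 Spectral Gaps.

Let $P$ be a transition kernel on $\Omega$, reversible with respect to a probability measure $\pi$, so that $Q(dx,dy)=\pi(dx)P(x,dy)$ is symmetric. Functions are real, and $\|\cdot\|$ is the norm of $L^2(\pi)$. Set

$$\mathcal E(f)=\frac12\iint (f(x)-f(y))^2\,Q(dx,dy),\qquad \operatorname{Gap}(P)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}. \tag{1}$$

The infimum is over nonconstant $f\in L^2(\pi)$, and bounded $f$ suffice by density. Throughout, $M>0$ is a number such that $\mathcal E(f)\le M\|f\|^2$ for all $f$. One can always take $M=2$, and one can take $M=1$ if $P$ is positive semidefinite.

Testing (1) on indicators of small sets gives the following fact for nonatomic $\pi$:

$$P(x,\cdot)\ge(1-a)\delta_x\ \text{ on a set of positive measure}\quad\Longrightarrow\quad \operatorname{Gap}(P)\le a. \tag{2}$$

## 2 Disjoint Decomposition Theorems with Re-entry

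Let $\{A_i\}_{i\in I}$ be a finite or countable partition of $\Omega$ into sets of positive measure. To exclude trivial cases, assume that there are at least two pieces and that some piece is not an atom. Write $Q_{ij}=Q(A_i\times A_j)$. The restriction chains and the projection chain are

$$P_{[A_i]}(x,\cdot)=P(x,\cdot\cap A_i)+P(x,A_i^c)\delta_x,\qquad \bar P(i,j)=\frac{Q_{ij}}{\pi(A_i)}. \tag{3}$$

They are reversible with respect to $\pi_i=\pi(\cdot\mid A_i)$ and $\bar\pi(i)=\pi(A_i)$ respectively. Restricting (1) to functions that are constant on each piece gives $\operatorname{Gap}(\bar P)$, so $\operatorname{Gap}(P)\le\operatorname{Gap}(\bar P)$.

Put $\lambda_{\min}=\inf_i\operatorname{Gap}(P_{[A_i]})$ and $\gamma=\sup_i\operatorname{ess\,sup}_{x\in A_i}P(x,A_i^c)$. Theorem 2.1 of [6] states that

$$\operatorname{Gap}(P)\ge\tfrac13\operatorname{Gap}(\bar P)\,\lambda_{\min}, \tag{4}$$

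with $\frac12$ in place of $\frac13$ for positive semidefinite $P$. The bound of [4] is

$$\operatorname{Gap}(P)\ge\min\left\{\frac{\operatorname{Gap}(\bar P)}3,\ \frac{\operatorname{Gap}(\bar P)\,\lambda_{\min}}{3\gamma+\operatorname{Gap}(\bar P)}\right\}. \tag{5}$$

We now describe what will replace the restriction chains. Write $i\sim j$ if $i\ne j$ and $Q_{ij}>0$. This defines the *adjacency graph* on $I$, and $\sum_{\{i,j\}}$ denotes a sum over its unordered edges. For $i\sim j$, let $(X_{ij},Y_{ij})$ have law $Q/Q_{ij}$ on $A_i\times A_j$. The law of $X_{ij}$ is

$$\mu_{ij}(dx)=\frac{P(x,A_j)\,\pi(dx)}{Q_{ij}},\qquad x\in A_i,$$

and by reversibility the law of $Y_{ij}$ is $\mu_{ji}$. Define

$$\begin{aligned}
\mathcal E_i(f)&=\frac12\iint_{A_i\times A_i}(f(x)-f(y))^2\,Q(dx,dy),\\
V_i(f)&=\min_c\int_{A_i}(f-c)^2\,d\pi,\\
V_{ij}(f)&=\min_c\int_{A_i}(f(x)-c)^2P(x,A_j)\,\pi(dx)=Q_{ij}\operatorname{Var}f(X_{ij}),\\
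C_{ij}(f,g)&=Q_{ij}\operatorname{Cov}\big(f(X_{ij}),g(Y_{ij})\big).
\end{aligned}$$

In this notation $\operatorname{Gap}(P_{[A_i]})=\inf\mathcal E_i/V_i$.

The *re-entry chain* on $A_i$ follows $P$, except that a move into $A_j$ is replaced by a fresh draw from $\mu_{ij}$. Its Dirichlet form, multiplied by $\pi(A_i)$, is

$$N_i=\mathcal E_i+\sum_{j\sim i}V_{ij}.$$

Re-entry can overstate how well $P$ mixes, so we subtract a term for each edge and let the two pieces share it. A *correction* is a family $B=(B_{ij})$, indexed by ordered pairs $i\sim j$, with two properties. First, $B_{ij}$ is a bounded nonnegative quadratic form on $L^2(A_i,\pi)$, unchanged when a constant is added to its argument. Second,

$$2C_{ij}(f,g)\le B_{ij}(f)+B_{ji}(g)\qquad\text{for all }f,g. \tag{6}$$

The *corrected gap* of $A_i$ is

$$\lambda_i(B)=\inf_{V_i(f)>0}\frac{N_i(f)-\sum_{j\sim i}B_{ij}(f)}{V_i(f)}, \tag{7}$$

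with $\inf\emptyset=+\infty$. It involves only functions on $A_i$.

The simplest corrections are $B_{ij}=\theta_{ij}V_{ij}$, where the $\theta_{ij}$ are positive numbers with $\theta_{ij}\theta_{ji}\ge1$. These satisfy (6) by the Cauchy–Schwarz inequality, and the numerator in (7) becomes

$$\mathcal E_i(f)+\sum_{j\sim i}(1-\theta_{ij})V_{ij}(f). \tag{8}$$

The choice $\theta\equiv1$ gives $\lambda_i(B)=\operatorname{Gap}(P_{[A_i]})$.

**Lemma 2.1.** *Let $B$ be a correction, and let $\lambda_i$ be real numbers with $0\le\lambda_i\le\lambda_i(B)$. Then for all $f\in L^2(\pi)$,*

$$\mathcal E(f)\ge\sum_i\lambda_iV_i(f)+\sum_{\{i,j\}}Q_{ij}(\mu_{ij}f-\mu_{ji}f)^2. \tag{9}$$

*Proof.* The edge $\{i,j\}$ contributes $Q_{ij}\mathbb E[(f(X_{ij})-f(Y_{ij}))^2]$ to $\mathcal E(f)$. Splitting this second moment into a variance and a squared mean gives

$$\mathcal E(f)=F(f)+\sum_{\{i,j\}}Q_{ij}(\mu_{ij}f-\mu_{ji}f)^2, \tag{10}$$

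where

$$F(f)=\sum_i\mathcal E_i(f)+\sum_{\{i,j\}}Q_{ij}\operatorname{Var}\big(f(X_{ij})-f(Y_{ij})\big)=\sum_iN_i(f)-2\sum_{\{i,j\}}C_{ij}(f,f).$$

These series converge absolutely, because $\sum_i\sum_{j\sim i}V_{ij}(f)\le\|f\|^2$ and $2|C_{ij}(f,f)|\le V_{ij}(f)+V_{ji}(f)$. By (6) and (7),

$$2\sum_{\{i,j\}}C_{ij}(f,f)\le\sum_i\sum_{j\sim i}B_{ij}(f)\le\sum_i\big(N_i(f)-\lambda_iV_i(f)\big).$$

Hence $F(f)\ge\sum_i\lambda_iV_i(f)$. ∎

**Theorem 2.2 (Disjoint Decomposition with Re-entry).** *For every correction $B$ whose corrected gaps are nonnegative,*

$$\operatorname{Gap}(P)\ge\frac1M\operatorname{Gap}(\bar P)\,\inf_{i\in I}\lambda_i(B). \tag{11}$$

*In particular, this holds with the constant $\frac12$ for every reversible $P$, and with the constant $1$ if $P$ is positive semidefinite.*

*Proof.* Write $\lambda=\inf_i\lambda_i(B)$ and $\bar\lambda=\operatorname{Gap}(\bar P)$. We may assume that both are positive. Decompose $f=g+h$, where $g$ is constant on each piece and $h$ has mean zero on each piece. Then $g\perp h$, and (9) gives $\mathcal E(g+h)\ge\lambda\|h\|^2$. Since some piece is not an atom, there is a nonzero $h$ of this kind, so $\lambda\le M$. Also $\bar\lambda\le M$.

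Suppose $\pi f=0$. We must show that $\mathcal E(f)\ge(\lambda\bar\lambda/M)\|f\|^2$. This is now clear if $g=0$ or $h=0$. Otherwise, let

$$\begin{pmatrix}a&c\\c&d\end{pmatrix}$$

be the matrix of $\mathcal E$ on the plane with orthonormal basis $\hat g=g/\|g\|$, $\hat h=h/\|h\|$. Then $a\ge\bar\lambda$, and

$$d-c^2/a=\min_s\mathcal E(\hat h+s\hat g)\ge\lambda.$$

So the determinant is at least $\lambda\bar\lambda$. The larger eigenvalue is at most $M$, and therefore the smaller one is at least $\lambda\bar\lambda/M$. ∎

**Remarks.** The choice $\theta\equiv1$ already implies both forms of (4), but the main gain comes from other corrections. Condition (6) cannot be omitted. On $\{0,1\}^2$, let $P$ resample the first coordinate only, and partition by that coordinate. The projection and re-entry chains have positive gaps, yet $\operatorname{Gap}(P)=0$.

The measures $\mu_{ij}$ come from the proof of (5) in [4], where the variances of $f(X_{ij})-f(Y_{ij})$ are discarded. We keep these variances and distribute them among the pieces. Reciprocal weights on the two ends of an edge are a familiar device, analogous to opposite Robin conditions on the two sides of an interface; see for instance [2].

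Later refinements of (4) and (5) include Theorem 1 of Miracle, Streib and Streib [9] and the product bounds of Qin [11], whose framework covers the results in [5]. These also vanish when the local gaps have infimum zero. Proposition 13 of [12] allows such local gaps for mixtures, and then yields a weak Poincaré inequality. Pillai and Smith [10] use traces of the chain on the pieces to bound mixing times.

The next result shows that, on a tree, the best corrected gaps are never smaller than the gap of the whole chain. Both examples in Section 3 show that this is false for the restriction gaps.

**Theorem 2.3 (Converse on Trees).** *Suppose the adjacency graph is a finite or infinite tree. Let $\lambda^*=\sup_B\inf_i\lambda_i(B)$, where $B$ ranges over all corrections. Then*

$$\frac1M\operatorname{Gap}(\bar P)\,\lambda^*\le\operatorname{Gap}(P)\le\min\{\operatorname{Gap}(\bar P),\lambda^*\}. \tag{12}$$

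*In particular, $\operatorname{Gap}(P)>0$ if and only if (11) gives a positive bound for some $B$.*

*Proof.* Only $\operatorname{Gap}(P)\le\lambda^*$ remains to be shown. Let $H$ be the space of $h\in L^2(\pi)$ with mean zero on every piece, and write $h_i=h1_{A_i}$. We first claim that

$$F(h)\ge\operatorname{Gap}(P)\|h\|^2\qquad(h\in H). \tag{13}$$

Because the graph is a tree, there are constants $g_i$ with $g_i+\mu_{ij}h=g_j+\mu_{ji}h$ on every edge. Put $f=h+g_i$ on $A_i$. Each difference $f(X_{ij})-f(Y_{ij})$ has mean zero, so the integral $\mathcal E(f)$ in (1) equals $F(h)$. Since $f$ need not be square integrable, consider $f^{(n)}=(f\wedge n)\vee(-n)$. We have

$$\operatorname{Gap}(P)\sum_iV_i(f^{(n)})\le\operatorname{Gap}(P)\operatorname{Var}_\pi f^{(n)}\le\mathcal E(f^{(n)})\le F(h).$$

For each $i$, $V_i(f^{(n)})\to\|h_i\|^2$. Fatou's lemma gives (13).

Fix $t<\operatorname{Gap}(P)$ and put $S(h)=F(h)-t\|h\|^2$. By (10) and (13), $S$ is the square of an equivalent Hilbert norm on $H$. Choose a root for the tree. Let $H^j$ consist of those $h\in H$ that vanish outside $A_j$ and the pieces descending from it. For $g$ of mean zero on $A_j$, define

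$$D_j(g)=\inf\{S(h):h\in H^j,\ h_j=g\}.$$

This is a squared quotient norm, hence a bounded nonnegative quadratic form. Whenever $j$ is a child of $i$, set

$$B_{ji}(g)=D_j(g-\pi_jg),\qquad B_{ij}(f)=\sup_{h\in H^j}\big[2C_{ij}(f,h_j)-S(h)\big].$$

The second expression is the squared dual norm of the functional $h\mapsto C_{ij}(f,h_j)$. So it too is a bounded nonnegative quadratic form, and it is unchanged by adding a constant to $f$. If $h\in H^j$ and $h_j=g-\pi_jg$, then $2C_{ij}(f,g)\le B_{ij}(f)+S(h)$. Taking the infimum over $h$ proves (6). Thus $B$ is a correction.

Now let $g\in H$ be supported on $A_i$. Take a finite set $K$ of children of $i$, and functions $h^k\in H^k$ for $k\in K$. No edge joins the subtrees of different children, so

$$D_i(g)\le S\Big(g+\sum_{k\in K}h^k\Big)=N_i(g)-t\|g\|^2-\sum_{k\in K}\big[2C_{ik}(g,h^k_k)-S(h^k)\big].$$

Optimize over each $h^k$, and then let $K$ increase to the set of all children. This gives

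$$N_i(g)-\sum_{k\text{ child of }i}B_{ik}(g)-D_i(g)\ge t\|g\|^2.$$

If $i$ has a parent $j$, then $D_i(g)=B_{ij}(g)$. At the root we use $D_i(g)\ge0$. In both cases $\lambda_i(B)\ge t$. Letting $t\uparrow\operatorname{Gap}(P)$ completes the proof. ∎

**Remarks.** The construction is block elimination along a tree, as in the decomposition of sparse positive semidefinite matrices [1]. It proves the existence of a good correction, which need not have the simple form (8).

The tree hypothesis cannot be dropped. For simple random walk on the path $1,2,3,4$, with pieces $\{1,4\},\{2\},\{3\}$, the form $N_i$ of the first piece vanishes. Thus $\lambda^*=0$, although the gap is positive.

Bound (11) still treats every piece as if it were the slowest. To use the pieces individually, take real numbers $\lambda_i\ge0$ and $\gamma_i>0$, and let $\lambda=\inf_i\lambda_i$. For $0\le t<\lambda$ put

$$w_i(t)=\bar\pi(i)\Big(1-\frac t{\lambda_i}\Big),\qquad r_i(t)=\frac{\gamma_i}{\lambda_i-t},\qquad c_{ij}(t)=\frac{\bar\pi(i)\bar P(i,j)}{1+r_i(t)+r_j(t)},$$

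and define

$$G(t)=\inf_b\frac{\sum_{\{i,j\}}c_{ij}(t)(b_i-b_j)^2}{\min_a\sum_iw_i(t)(b_i-a)^2},\qquad t_*=\sup\{t\in[0,\lambda):G(t)\ge t\}. \tag{14}$$

Here $b$ ranges over bounded nonconstant functions on $I$. If $\lambda=0$, we set $t_*=0$. Note that $G(0)$ is the gap of the damped projection chain $\hat P$ with off-diagonal entries

$$\hat P(i,j)=\frac{\bar P(i,j)}{1+\gamma_i/\lambda_i+\gamma_j/\lambda_j}.$$

**Theorem 2.4 (Piecewise Disjoint Decomposition).** *Suppose that $\lambda>0$, that $\lambda_i\le\lambda_i(B)$ for some correction $B$ and all $i$, and that $P(x,A_i^c)\le\gamma_i$ almost everywhere on each $A_i$. Then*

$$\operatorname{Gap}(P)\ge t_*\ge\frac{\lambda\operatorname{Gap}(\hat P)}{\lambda+\operatorname{Gap}(\hat P)}. \tag{15}$$

*Proof.* Fix $t\in[0,\lambda)$ and suppress it from the notation. Expanding the squares shows that, for any $f\in L^2(\pi)$ and any real $b_i$,

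$$\lambda_iV_i(f)-t\int_{A_i}f^2d\pi=(\lambda_i-t)\int_{A_i}(f-b_i)^2d\pi-tw_ib_i^2-\frac{\bar\pi(i)}{\lambda_i}\big((\lambda_i-t)b_i-\lambda_i\pi_if\big)^2. \tag{16}$$

Let $f$ be bounded with $\pi f=0$, and choose $b_i=\lambda_i\pi_if/(\lambda_i-t)$. Then $b$ is bounded, the last term of (16) vanishes, and $\sum_iw_ib_i=\pi f=0$. Write $u_{ij}=\mu_{ij}f$. By Jensen's inequality,

$$\sum_{j\sim i}Q_{ij}(u_{ij}-b_i)^2\le\gamma_i\int_{A_i}(f-b_i)^2d\pi.$$

Combining this with (9) and (16), and then applying the Cauchy–Schwarz inequality on each edge, we get

$$\begin{aligned}
\mathcal E(f)-t\|f\|^2&\ge\sum_{\{i,j\}}Q_{ij}\left[\frac{(b_i-u_{ij})^2}{r_i}+(u_{ij}-u_{ji})^2+\frac{(u_{ji}-b_j)^2}{r_j}\right]-t\sum_iw_ib_i^2\\
&\ge\sum_{\{i,j\}}c_{ij}(b_i-b_j)^2-t\sum_iw_ib_i^2 .
\end{aligned}$$

Since $\sum_iw_ib_i=0$, the last line is nonnegative whenever $G(t)\ge t$. Hence $\operatorname{Gap}(P)\ge t_*$.

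Finally, $c_{ij}(t)\ge(1-t/\lambda)c_{ij}(0)$ and $w_i(t)\le w_i(0)$, so $G(t)\ge(1-t/\lambda)G(0)$. The right side equals $t$ when $t=\lambda G(0)/(\lambda+G(0))$. This proves the second inequality. ∎

**Theorem 2.5 (Extremal Chains).** *Let $\bar P$ be any chain on a countable set $I$, reversible with respect to a strictly positive probability $\bar\pi$. Let $\lambda_i\ge0$ and $\gamma_i$ satisfy*

$$0<1-\bar P(i,i)<\gamma_i\le1-\lambda_i\qquad(i\in I). \tag{17}$$

*Then there are a chain $P$ on $[0,1)$, reversible with respect to Lebesgue measure, and a partition into intervals $A_i$ of lengths $\bar\pi(i)$, such that the projection chain is $\bar P$ and*

$$\operatorname{Gap}(P_{[A_i]})=\lambda_i,\qquad\operatorname*{ess\,sup}_{x\in A_i}P(x,A_i^c)=\gamma_i,\qquad\operatorname{Gap}(P)=t_*.$$

*Proof.* Put $Q_{ij}=\bar\pi(i)\bar P(i,j)$. Inside $A_i$, choose disjoint half-open intervals $J_{ij}$ of lengths $Q_{ij}/\gamma_i$, one for each $j\sim i$. By (17), they leave a part of $A_i$ of positive measure uncovered. Let $\phi_{ij}:J_{ij}\to J_{ji}$ be the increasing affine bijection.

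From $x\in A_i$, the chain moves to a uniform point of $A_i$ with probability $\lambda_i$. If $x\in J_{ij}$, it moves to $\phi_{ij}(x)$ with probability $\gamma_i$. Otherwise it stays at $x$. This chain is reversible and has the required projection, restriction gaps and escape probabilities.

Applying (2) to the uncovered part of $A_i$ gives $\operatorname{Gap}(P)\le\lambda_i$ for every $i$. This settles the case $\lambda=0$. If $\lambda>0$, Theorem 2.4 with $\theta\equiv1$ gives $\operatorname{Gap}(P)\ge t_*$.

For the reverse inequality, let $0\le t<\operatorname{Gap}(P)$, and let $b$ be bounded. Put $d_{ij}=(b_j-b_i)/(1+r_i+r_j)$. Define $f=b_i+r_id_{ij}$ on $J_{ij}$, and $f=b_i$ on the rest of $A_i$. Then $f$ is bounded, and after adding a constant to $b$ we may assume $\pi f=0$. A jump from $J_{ij}$ to $J_{ji}$ changes $f$ by $d_{ij}$, so

$$\mathcal E(f)=\sum_i\lambda_iV_i(f)+\sum_{\{i,j\}}Q_{ij}d_{ij}^2,\qquad(\lambda_i-t)\int_{A_i}(f-b_i)^2d\pi=\sum_{j\sim i}Q_{ij}r_id_{ij}^2.$$

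By (16),

$$0\le\mathcal E(f)-t\|f\|^2\le\sum_{\{i,j\}}c_{ij}(b_i-b_j)^2-t\min_a\sum_iw_i(b_i-a)^2.$$

Thus $G(t)\ge t$, and so $t_*\ge\operatorname{Gap}(P)$. ∎

**Remarks.** The three-term splitting in Theorem 2.4 follows [4]. The extremal chain is a weighted version of the replacement product of graphs [13].

Let $\lambda_i$ and $\gamma_i$ be the actual restriction gaps and maximal escape probabilities of a chain on a nonatomic space. Then $\gamma_i\le1-\lambda_i$ by (2), and the rest of (17) says that $P(x,A_i^c)$ is not almost everywhere constant on $A_i$. For all such data, $t_*$ is the best possible bound. In particular, these data imply no positive bound when $\lambda_{\min}=0$, so further information of the kind used in Theorem 2.2 is needed.

Suppose $\lambda_i\equiv\lambda$ and $\gamma_i\equiv\gamma$, and write $\bar\lambda=\operatorname{Gap}(\bar P)\le2\gamma$. Then $G(t)=\lambda\bar\lambda/(\lambda+2\gamma-t)$, and $t_*$ is the smaller root of

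$$t^2-(\lambda+2\gamma)t+\lambda\bar\lambda=0. \tag{18}$$

This root is at least $\lambda\bar\lambda/(\lambda+2\gamma)$. Considering the cases $\lambda\ge\gamma$ and $\lambda<\gamma$ recovers (5). Theorem 1 of [9], with its extra parameter estimated through $\gamma$, gives the smaller root of (18) with $\lambda+2\gamma+\bar\lambda$ in place of $\lambda+2\gamma$.

With unequal pieces the gain is unbounded. Take $m\ge2$ pieces of equal mass along a path, with $\bar P(i,i\pm1)=1/8$ and $\gamma_i=1/2$. Let one restriction gap be $1/m$ and the others $1/2$. Then $\sum_{\{i,j\}}1/c_{ij}(0)\le32m^2$. Since a variance is at most a quarter of the squared oscillation, $\operatorname{Gap}(\hat P)\ge1/(8m^2)$, and (15) gives $\operatorname{Gap}(P)\ge1/(8m^2+m)$. By Theorem 2.5 with $\lambda_i\equiv1/m$, any bound depending only on $\operatorname{Gap}(\bar P)$, $\lambda_{\min}$ and $\gamma$ is $O(m^{-3})$ here.

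## 3 Examples

### 3.1 A Random Walk Metropolis Algorithm with a Monotone Target

The first example of [6] has an exponential target. We allow any positive, continuous, nonincreasing density $\pi$ on $\mathbb R_+$. Let $P_1$ be the Metropolis chain whose proposed increments are uniform on $[-\rho,\rho]$, and keep the partition $A_i=[(i-1)\rho,i\rho)$, $i\ge1$. Define

$$\alpha=\frac{\pi(A_1)}{2\rho\,\pi(0)},\qquad\delta_1=\operatorname{Gap}(\bar P_1)\min\Big\{\frac\alpha4,\frac1{30}\Big\}.$$

Here $\alpha\le\frac12$ is the acceptance probability at $0$, and $\bar P_1$ is a birth and death chain.

**Proposition 3.1.** *For every such $\pi$ and every $\rho>0$:*

*(a) $\delta_1\le\operatorname{Gap}(P_1)\le\min\{\alpha,\operatorname{Gap}(\bar P_1)\}$.*

*(b) If $\pi$ is log-concave, then $\operatorname{Gap}(\bar P_1)\ge(\frac12-\alpha)^2$ and $\operatorname{Gap}(P_1)\le30\,\delta_1$.*

*(c) If $\pi(x+u)/\pi(x)\to0$ as $x\to\infty$ for each $u>0$, then $\lambda_{\min}=0$ for every partition of $\mathbb R_+$ into bounded intervals of positive length.*

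*Proof.* Rescale so that $\rho=1$. For $0<y-x\le1$ we have $Q(dx,dy)=\frac12\pi(y)\,dx\,dy$. Hence

$$\mathcal E_i(f)=\frac12\iint_{x<y,\ x,y\in A_i}(f(x)-f(y))^2\pi(y)\,dx\,dy.$$

(a) On $A_i$ we have $\pi(x)P_1(x,A_{i+1})\le\pi(i)/2$. Therefore

$$V_{i,i+1}(f)\le\frac{\pi(i)}2\iint_{x<y,\ x,y\in A_i}(f(x)-f(y))^2dx\,dy\le\mathcal E_i(f).$$

Choose $\theta_{i,i+1}=3/2$ and $\theta_{i+1,i}=2/3$. The form (8) is then at least $\frac12\mathcal E_1$ for $i=1$, and at least $\frac12\mathcal E_i+\frac13V_{i,i-1}$ for $i\ge2$.

Since $\pi(y)\ge\pi(x)\pi(y)/\pi(0)$, we have $\mathcal E_1\ge\alpha V_1$. Thus $\lambda_1(B)\ge\alpha/2$.

For $i\ge2$ and $x\in A_i$, put $s(x)=x-(i-1)$, so that $P_1(x,A_{i-1})=(1-s(x))/2$. For any $c$,

$$(f(y)-c)^2\le3(f(y)-f(x))^2+\tfrac32(f(x)-c)^2.$$

Multiply by $\pi(y)$ and integrate over $x<y$ in $A_i$, using $\pi(y)\le\pi(x)$ in the last term. This gives

$$\int_{A_i}s\,(f-c)^2d\pi\le6\,\mathcal E_i(f)+\frac32\int_{A_i}(1-s)(f-c)^2d\pi.$$

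Add $\int_{A_i}(1-s)(f-c)^2d\pi$ to both sides and minimize over $c$. We obtain

$$V_i\le6\,\mathcal E_i+5V_{i,i-1}\le15\big(\tfrac12\mathcal E_i+\tfrac13V_{i,i-1}\big).$$

So $\lambda_i(B)\ge1/15$ for $i\ge2$, and Theorem 2.2 with $M=2$ gives $\operatorname{Gap}(P_1)\ge\delta_1$. The acceptance probability is continuous in $x$, so (2) gives $\operatorname{Gap}(P_1)\le\alpha$. The bound $\operatorname{Gap}(P_1)\le\operatorname{Gap}(\bar P_1)$ holds for every partition.

(b) Let $q=\pi(1)/\pi(0)$. Log-concavity gives $\pi(A_{i+1})\le q\,\pi(A_i)$ and $2\alpha\ge\int_0^1q^u\,du\ge\sqrt q$. Both $1-s$ and $\pi$ are nonincreasing on $A_{i+1}$, so Chebyshev's integral inequality gives $Q_{i,i+1}\ge\pi(A_{i+1})/4$.

For a bounded sequence $b$, let $W=\big(\sum_i\pi(A_i)(b_i-b_1)^2\big)^{1/2}$. Write $b_{i+1}-b_1=(b_{i+1}-b_i)+(b_i-b_1)$. By Minkowski's inequality,

$$W\le2\Big(\sum_iQ_{i,i+1}(b_{i+1}-b_i)^2\Big)^{1/2}+2\alpha W.$$

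As $W^2\ge\operatorname{Var}_{\bar\pi}b$, this proves $\operatorname{Gap}(\bar P_1)\ge(\frac12-\alpha)^2$.

If $\alpha\ge2/15$, then $30\delta_1=\operatorname{Gap}(\bar P_1)$. If $\alpha<2/15$, then $\operatorname{Gap}(\bar P_1)\ge(11/30)^2>2/15$, and so $30\delta_1\ge\alpha$. In both cases (a) gives $\operatorname{Gap}(P_1)\le30\delta_1$.

(c) On an interval with left endpoint $a$, the restriction chain moves from $x$ with probability at most

$$\frac{x-a}2+\frac12\int_0^1\frac{\pi(x+u)}{\pi(x)}\,du.$$

By (2) and continuity, its gap is at most $\frac12\int_0^1\pi(a+u)/\pi(a)\,du$. This tends to $0$ as $a\to\infty$, by dominated convergence. The left endpoints of the pieces are unbounded, so $\lambda_{\min}=0$. ∎

**Remark.** For $\pi(x)\propto e^{-x^2/2}$, both (4) and (5) give zero. With the same partition, $\delta_1$ is positive and within a factor of 30 of $\operatorname{Gap}(P_1)$ for every $\rho$. Geometric convergence of such chains is known by other methods: see [8] for drift conditions and [3] for conductance bounds. What is new here is that a decomposition into bounded intervals recovers the gap up to a universal constant.

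### 3.2 A Metropolis Algorithm That Tends to Alternate between Two Pieces

In the second example of [6], the target has density $\beta\in(0,\frac12]$ on $A_1=[0,1)$ and density $1-\beta$ on $A_2=[1,2)$. The proposal is uniform on the other piece with probability $p\in(0,1]$, and uniform on the current piece otherwise. Call the Metropolis chain $P_2$, and put $p'=p\beta/(1-\beta)$.

**Proposition 3.2.** *We have $\operatorname{Gap}(P_2)=\min\{p+p',\,1-p+p'\}$. Theorem 2.2 gives the lower bound*

$$\delta_2=\tfrac12(p+p')(1-p+p')\ge\tfrac14\operatorname{Gap}(P_2).$$

*The bounds (4) and (5) are at most $1-p$.*

*Proof.* Direct calculation gives $\mathcal E_i=(1-p)V_i$, $V_{12}=pV_1$, $V_{21}=p'V_2$ and $\operatorname{Gap}(\bar P_2)=p+p'$. In particular $\lambda_{\min}=1-p$, which implies the last assertion.

The variables $X_{12}$ and $Y_{12}$ are independent, so $B=0$ is a correction. Its corrected gaps are $1$ and $1-p+p'\le1$, and Theorem 2.2 with $M=2$ gives $\delta_2$.

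Since $\mu_{ij}=\pi_i$, identity (10) reads

$$\mathcal E(f)=V_1(f)+(1-p+p')V_2(f)+(p+p')\operatorname{Var}_{\bar\pi}b,\qquad b_i=\pi_if.$$

Comparing this with $\operatorname{Var}_\pi f=V_1(f)+V_2(f)+\operatorname{Var}_{\bar\pi}b$ gives the formula for the gap. Finally, the sum of $p+p'$ and $1-p+p'$ is at least $1$, so the larger of them is at least $\frac12$. Hence $\delta_2\ge\operatorname{Gap}(P_2)/4$. ∎

**Remark.** Madras and Yuen [6] use this chain to show that (4) can beat (5) when $p$ is large. As $p\to1$, both of those bounds tend to zero, while the true gap tends to $\beta/(1-\beta)$. The bound $\delta_2$ stays within a factor of 4 throughout.
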